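# The joint cost of feedback delays and errors in adaptive defense against Heartbleed-like attacks

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the damage that a defender can guarantee against stationary buffer over-read attacks. The defender chooses among $K$ guard page configurations for $N$ cycles. Utilities lie in $[0,1]$, and each utility report may be late by $\mathcal T$ cycles and wrong by $\epsilon\le1$. The bound of Hu, Chen, Zhu and Liu for this problem has the linear error term $3K(N-\mathcal T)\epsilon$. We give an algorithm that knows none of $N,\mathcal T,\epsilon$ and reduces this term to $N\epsilon$. For $N\ge\max\{\mathcal T,K\log_2^6K\}$, its remaining excess damage is $O(\sqrt{KN}+\mathcal T+\epsilon\min\{N,\mathcal T\log K\})$. In this range we prove a matching lower bound for every algorithm, in the worst case over bounded utility distributions, errors and delays. The same algorithm also has a gap-dependent bound with a logarithmic learning term and a delay term $O(K\mathcal T)$.**

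***Index Terms*—Adaptive Defense, Buffer Over-read Attacks, Multi-armed Bandits, Delayed Feedback**

## I. Introduction

Heartbleed-like attacks steal server memory through long sequences of requests that read past the end of a buffer. Until the vulnerable buffer is found, a defender can place guard pages on the heap and learn from the resulting segmentation faults which placement works best. Hu, Chen, Zhu and Liu [1] model this task as a bandit problem with late and inaccurate feedback. For utilities in $[0,1]$ and $\epsilon\le 1$, their main theorem states that the damage of their UCB-Z algorithm is at most

$$-N\mu_{\min}+\mathcal T\mu_{\max}+3K(N-\mathcal T)\epsilon+O\!\left(\frac{K\ln N}{(\Delta_{\min}-2\epsilon)^2}\right).\tag{1}$$

Here $\mu_{\min}$ and $\mu_{\max}$ are the extreme values of the optimal mean utility over the attack class, and $\Delta_{\min}$ is the smallest sub-optimality gap above $2\epsilon$.

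Related techniques fall into two categories. The first treats utilities as stochastic. Without errors, Joulani et al. [2] obtain an additive delay cost $O(K\mathcal T)$, and later work removes the factor $K$ under several delay models [3]–[5]. Without delays, corrupted rewards are handled in [6], [7]. Oh [8] considers both for linear dueling bandits, which have a different feedback model.

The second category treats the reports as adversarial. For errors and delays fixed in advance, the algorithm of Zimmert and Seldin [9] gives the linear term $N\epsilon$ with a remainder $O(\sqrt{KN}+\sqrt{N\mathcal T\log K})$. The cost of delay now grows with the horizon. The same holds for the adversarial guarantees of the best-of-both-worlds algorithms [4], [10].

This leaves a question: once the unavoidable $N\epsilon$ has been paid, how much more do delays cost? We show that for long horizons the delay term is of order $\mathcal T(1+\epsilon\log K)$.

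Our algorithm, Floor-Z, uses the fact that the reports of an optimal action have mean at least $\mu^*-\epsilon$, where $\mu^*$ is its true mean. Errors can make these reports unpredictable only by lifting them above this floor. The utility gained in this way pays for the prediction mistakes.

**Contribution.** We prove a damage bound with linear term $N\epsilon$ and no dependence on the gaps, together with a gap-dependent bound for the same algorithm. The first bound has an optimal remainder, up to a universal constant, when $N\ge\max\{\mathcal T,K\log_2^6K\}$. To our knowledge, both the upper and the lower bound on the product term $\epsilon\mathcal T\log K$ are new. We also show that the resulting rate cannot extend to all shorter horizons.

Section II states the problem. Section III presents the algorithm and theorems, Section IV compares them with earlier bounds, and Section V concludes. Proofs are in Appendix A.

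## II. Background and Problem Statement

### A. Heartbleed-like Attacks

In the model of [1], an attack is a fixed distribution of over-read lengths, and the allocator places buffers at fresh random addresses in each defense cycle. A defense action is a placement of guard pages. Its utility rewards blocked requests and charges for the pages used. Each action therefore has a fixed, unknown utility distribution (Property M-1 of [1]). Like the main theorem of [1], our results use no other feature of the heap.

### B. Problem Statement

*1) Utility:* There are $K\ge2$ actions. In cycle $t$ the defender picks $d(t)$, possibly at random. Given the past and $d(t)=d$, the utility $u(t)\in[0,1]$ has a fixed distribution with mean $\mu_d$. Other utility ranges are treated in Appendix A-E. We write

$$\mu^*=\max_d\mu_d,\qquad \Delta_d=\mu^*-\mu_d,\qquad \ell=\log_2K .$$

The subscript $*$ denotes a fixed optimal action, which need not be unique.

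*2) Feedback:* The report $y(t)=u(t)+\epsilon(t)$, labelled by $t$, arrives at the end of cycle $t+\tau(t)$. We assume $|\epsilon(t)|\le\epsilon\le1$ and $\tau(t)\in\{0,\dots,\mathcal T\}$. The error and the delay may depend arbitrarily on the past, on $d(t)$ and on $u(t)$.

*3) Problem Formulation:* As in [1], the damage of an algorithm $\varphi$ is the negative of the utility it receives:

$$D_\varphi(N)=-\mathbb E\sum_{t:\,t+\tau(t)\le N}y(t).$$

Call $\lambda=\mu^*-\epsilon$ the *floor*. If all errors equal $-\epsilon$ and there is no delay, even a defender who knows the attack has damage at least $-N\lambda$. We therefore study the *excess damage*

$$R_\varphi(N)=D_\varphi(N)+N\lambda .$$

This benchmark is an instance of Kosoy's lower-prevision benchmark [11]. Throughout, $C$ and $c$ denote positive universal constants whose values may change between occurrences.

## III. Defense Design

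### A. Floor-Z Algorithm

Floor-Z has an index mode for short delays and a batch mode for long ones. The modes keep separate data. Let $A(t)=t-s$, where $s<t$ is the oldest cycle whose report is missing at the start of cycle $t$. Set $A(t)=0$ if no report is missing. Then $A(t)\le\mathcal T$.

The index mode uses an anytime MOSS index [12], [13]. Let $n_d(t)$ count the index cycles before $t-A(t)$ in which $d$ was played. Let $\bar y_d(n)$ average the reports of the first $n$ index-mode plays of $d$. Define

$$I_d(t)=\bar y_d(n_d(t))+b_t(n_d(t)),\qquad b_t(n)=\sqrt{\frac2n\ln_+\frac{t}{Kn}},$$

where $\ln_+=\max\{\ln,0\}$ and $I_d(t)=+\infty$ if $n_d(t)=0$.

The batch mode alternates between two learners, so that one plays while the other waits for reports. Interleaving learners goes back to [14].

**Algorithm 1: Floor-Z, cycle $t$**

1. If $KA(t)^2\le t$, play an action maximizing $I_d(t)$. This is an *index cycle*. All other cycles belong to the batch mode.
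2. Otherwise, if a batch is unfinished, play its next action.
3. Otherwise, let $j$ be the number of the next batch. If $j>2$ and a report of batch $j-2$ is missing, play any action. This is a *waiting cycle*.
4. Otherwise, start batch $j$ with learner $j\bmod2$ and play its first action. Its length $L$ is the smallest power of two exceeding the number of waiting cycles so far.

Each learner uses only its own batches, which it groups into phases. A phase has a *budget* $B\in\{2^iK:i\ge7\}$ and the parameters

$$r=\frac B\ell,\qquad \gamma=\sqrt{\frac{K\ln B}{B}},\qquad \psi(p)=\sum_d\Big(-4B\sqrt{p_d/K}+r\,p_d\ln p_d\Big).$$

We say that $B$ *admits* $L$ if $L\le B$ and $80L\gamma\le r$. This property is preserved when $B$ increases or $L$ decreases.

**Algorithm 2: A learner, at a batch of length $L$**

1. Start a new phase at the learner's first batch, or if
   - (i) the current phase has used at least $B^2/K$ cycles,
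   - (ii) $B$ does not admit $L$, or
   - (iii) $Z\ge B$.

   The new budget is the smallest one that admits $L$ and exceeds all of the learner's earlier budgets. A new phase sets $G=h=0\in\mathbb R^K$ and $Z=0$.
2. *Exploration batch.* If the phase has used fewer than $B$ cycles, spend this batch continuing a round robin over all actions, and skip steps 3 and 4. Let $\hat\mu_d$ average the reports of the first $B/K$ plays of $d$ in the phase.
3. *Learning batch.* If $L$ differs from the learner's previous batch length, reset $h=0$. Put $m=L\hat\mu+h$. Draw each action of the batch independently from the probability vector $p$ that maximizes $\langle p,G+m\rangle-\psi(p)$.
4. When the reports of the batch have arrived, compute
$$Y_d=\sum_{t\in\text{batch}}\frac{y(t)\mathbf 1_{\{d(t)=d\}}}{p_d},\qquad \rho_d=\frac{B}{\sqrt{Kp_d}}+r,\qquad \beta_d=\frac{20L}{p_d\rho_d}.$$
Let $v_d$ be $Y_d-m_d$ clipped to $[-\rho_d/20,\rho_d/20]$, and let $z=\sum_dp_d(m_d-Y_d-\rho_d/20)_+$. Update
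$$G_d\leftarrow G_d+m_d+v_d-\frac{5v_d^2}{\rho_d}+\beta_d,\qquad h_d\leftarrow\min\Big\{h_d+\frac{rv_d}{\rho_d},\frac r{80}\Big\},\qquad Z\leftarrow Z+z .$$

The vector $m$ predicts the batch totals $Y$, and $h$ adjusts this prediction as the errors change. The counter $Z$ records losses hidden by clipping. It lets the budget grow without knowledge of $\epsilon$.

Several ingredients are known. The regularizer is that of [9]. Optimistic prediction comes from [15], and quadratic corrections from [16]–[18]; see [19] for corrections under delay. The bonus $\beta$ follows Exp3.P [20], and moving-average predictions appear in [21]. The new step is to couple the updates of $h$ and $G$ so that the optimal action's surplus over the floor pays for its corrections. This is inequality (10) in the appendix.

### B. Mathematical Analysis

Define

$$\Gamma=\sqrt{KN}+\mathcal T+\epsilon\min\{N,\mathcal T\ell\}.$$

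**Theorem 1.** *In the model of Section II-B, the following bounds hold for every attack and every $N\ge1$.*

*(a) The damage satisfies*

$$D_{\text{Floor-Z}}(N)\le-N\mu^*+N\epsilon+C\Big(\Gamma+(K\mathcal T^2)^{1/3}\ell\Big).$$

*If $N\ge K\ell^6$ or $\mathcal T\ge K\ell^3$, then $D_{\text{Floor-Z}}(N)\le-N\mu^*+N\epsilon+C\Gamma$.*

*(b) Put $g_d=\Delta_d-2\epsilon$. For every $\delta\in(0,1]$,*

$$D_{\text{Floor-Z}}(N)\le-N\mu^*+N\epsilon+N\max_{d:\,g_d<\delta}\Delta_d+\sum_{d:\,g_d\ge\delta}\frac{33\ln N}{g_d}+C\Big(\frac K\delta+K\mathcal T\Big).$$

The next theorem applies even to randomized algorithms that know $N$, $\mathcal T$ and $\epsilon$.

**Theorem 2.** *(a) Let $K\ge2$, $N\ge\max\{K,\mathcal T\}$ and $\epsilon\in[0,1]$. For every algorithm $\varphi$ there are utility distributions, errors and delays as in Section II-B such that*

$$D_\varphi(N)\ge-N\mu^*+N\epsilon+c\,\Gamma .$$

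*(b) Fix an integer $s\ge1$, and let $K$ be sufficiently large in terms of $s$. If $\epsilon=0$, $\mathcal T=sK$ and $N=s^2K$, then every algorithm has $R_\varphi(N)\ge s\Gamma/8$ on some instance.*

Thus the minimax excess damage is $\Theta(\Gamma)$ whenever $N\ge\max\{\mathcal T,K\ell^6\}$. By Theorem 2(b), a bound valid for all horizons needs some additional term.

## IV. Evaluation

The comparisons below concern proved bounds. We ran no experiments and did not optimize constants.

**Comparison with UCB-Z.** Since $\mu^*\ge\mu_{\min}$, Theorem 1(a) gives a bound uniform over the attack class. It reduces the coefficient of $N\epsilon$ in (1) from $3K$ to $1$, and it stays finite as $\Delta_{\min}\downarrow2\epsilon$. Theorem 1(b) with $\delta=\Delta_{\min}-2\epsilon$ gives

$$-N\mu_{\min}+3N\epsilon+O\!\left(\frac{K\ln (eN)}{\Delta_{\min}-2\epsilon}+K\mathcal T\right),$$

which removes one power of the gap.

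The delay term of (1) cannot be retained as stated. Take $K=2$, $\epsilon=0$ and deterministic utilities $(1,0)$ or $(0,1)$. Let every delay be $\mathcal T$, and let $N=2\mathcal T$. All received utilities come from actions chosen without feedback, so every algorithm has damage at least $-\mathcal T/2$ on one of the two instances. Lemma 1 of [1], from which (1) is derived, would give $-\mathcal T+O(\ln\mathcal T)$ on both.

**Comparison with delayed bandit algorithms.** Take $\mathcal T=K^3$ and $N=K^5$. The remainder obtained from [9] is of order $K^4\sqrt{\log K}$, and a delay term $K\mathcal T$ as in [2] equals $K^4$. Our remainder is $O(K^3(1+\epsilon\log K))$, even for adaptive errors and delays. When $\epsilon=0$, however, the gap-dependent bounds of [3], [4] have smaller delay terms than Theorem 1(b). Our optimality claim concerns part (a).

**Comparison with the optimal policy.** Theorem 2 ranges over all bounded utility distributions. It does not exclude better bounds that exploit the geometry of a particular heap.

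## V. Conclusion

For utilities in $[0,1]$, $\epsilon\le1$ and $N\ge\max\{\mathcal T,K\log_2^6K\}$, the best worst-case damage guarantee is

$$-N\mu^*+N\epsilon+\Theta\big(\sqrt{KN}+\mathcal T+\epsilon\min\{N,\mathcal T\log K\}\big).$$

Floor-Z attains it without knowing the horizon, the delay bound or the error bound. We do not determine the exact rate at all shorter horizons.

## Appendix A

Call $\lambda-y(t)\in[-3,1]$ the *cost* of cycle $t$. Let $R_{\rm ind}$ and $R_{\rm bat}$ be the expected total costs of the two modes up to cycle $N$. At most $\mathcal T$ reports are missing at the end, and each is at most $2$. Hence

$$R_{\text{Floor-Z}}(N)\le R_{\rm ind}+R_{\rm bat}+2\mathcal T.\tag{2}$$

We bound the modes separately.

**Lemma 1.** *We have $R_{\rm ind}\le C\sqrt{KN}$. For every $\delta\in(0,1]$, we also have*

$$R_{\rm ind}\le N\max_{d:\,g_d<\delta}\Delta_d+\sum_{d:\,g_d\ge\delta}\frac{33\ln N}{g_d}+\frac{CK}{\delta}+K\mathcal T .$$

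**Lemma 2.** *With $n=\min\{N,K\mathcal T^2\}$,*

$$R_{\rm bat}\le C\Big(\sqrt{Kn}+\mathcal T+\epsilon\min\{n,\mathcal T\ell\}+(K\mathcal T^2)^{1/3}\ell\Big).$$

Both proofs use Hoeffding's maximal inequality [22]. If $X_i\in[0,1]$ are independent and $a>0$, then for either sign

$$\Pr\Big\{\max_{k\le M}\pm\sum_{i\le k}(X_i-\mathbb EX_i)\ge a\Big\}\le e^{-2a^2/M}.\tag{3}$$

### A. Proof of Lemma 1

Realize the index-mode utilities of $d$ as an initial segment of an IID sequence with running averages $\bar u_d(k)$. Define

$$\zeta_t=\sup_{k\ge1}\big(\mu^*-\bar u_*(k)-b_t(k)\big)_+ .$$

Then $\zeta_t$ is nonincreasing in $t$, and $I_*(t)\ge\lambda-\zeta_t$.

For $M\le k<2M$ and $x>0$, we have $k(x+b_t(k))\ge Mx+\sqrt{2M\ln_+(t/(2KM))}$. Applying (3) to each such range gives

$$\Pr\{\zeta_t>x\}\le\sum_{M=1,2,4,\dots}e^{-Mx^2}\Big(\frac{2KM}{t}\Big)^2\le\frac{CK^2}{t^2x^4}.$$

Since probabilities are also at most one, $\sum_{t\ge1}\Pr\{\zeta_t>x\}\le CK/x^2$. Integrating this tail yields

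$$\sum_{t\ge1}\mathbb E\big[\zeta_t\mathbf 1_{\{\zeta_t>x\}}\big]\le CK/x.\tag{4}$$

Let $S_d$ be the set of index cycles up to $N$ that play $d$, and let $Q_d$ be their total cost. If $S_d\ne\emptyset$, put $t_d=\max S_d$ and $k_d=n_d(t_d)$. The plays after the first $k_d$ lie in $[t_d-A(t_d),t_d]$, and each costs at most one. For the first $k_d$ plays, use $I_d(t_d)\ge\lambda-\zeta_{t_d}$. This gives

$$Q_d\le k_d\zeta_{t_d}+k_db_N(k_d)+1+\min\{\mathcal T,\sqrt{N/K}\},\tag{5}$$

where the first two terms are zero if $k_d=0$.

By monotonicity, $k_d\zeta_{t_d}\le\sum_{t\in S_d}\zeta_t$. Also $kb_N(k)\le\sqrt{N/K}$ for every $k$. Sum (5) over $d$ and apply (4) with $x=\sqrt{K/N}$. This proves the first claim for $N\ge K$. For $N<K$, use $R_{\rm ind}\le N\le\sqrt{KN}$.

For the second claim, $\lambda-y(t)\le\mu^*-u(t)$ implies $\mathbb EQ_d\le\Delta_d\mathbb E|S_d|$. This handles the actions with $g_d<\delta$.

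Now let $g=g_d\ge\delta$. Call it an exception if $\bar u_d(k)-\mu_d\ge g/4$ for some $k\in(32\ln N/g^2,N]$. By (3), this has probability at most $N^{-3}$, so it contributes at most one to $\mathbb EQ_d$. Suppose that there is no exception and that $k_d\ge1$. We have

$$k_db_N(k_d)\le\sqrt{2k_d\ln N}\le k_dg/2+(\ln N)/g .$$

If $\zeta_{t_d}>g/2$, the first two terms of (5) sum to at most

$$2\sum_{t\in S_d}\zeta_t\mathbf 1_{\{\zeta_t>\delta/2\}}+(\ln N)/g.$$

If $\zeta_{t_d}\le g/2$, then $I_d(t_d)\ge\lambda-g/2$ implies

$$\bar u_d(k_d)-\mu_d+\sqrt{2\ln N/k_d}\ge g/2.$$

This forces $k_d\le32\ln N/g^2$, so the two terms sum to at most $33\ln N/g$. Summing over $d$ and applying (4) with $x=\delta/2$ completes the proof. □

### B. Proof of Lemma 2

A batch-mode cycle satisfies $t<K\mathcal T^2$, so there are at most $n$ of them. If $n<\max\{K,\mathcal T\}$, then $R_{\rm bat}\le n\le\sqrt{Kn}+\mathcal T$. Assume from now on that $n\ge\max\{K,\mathcal T\}$. In particular, $\mathcal T\ge1$.

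**Step 1: Waiting and exploration.** Suppose that $t$ is the $w$-th waiting cycle between batches $j-1$ and $j$. The report of some cycle $s$ of batch $j-2$ is missing, so

$$\mathcal T\ge t-s\ge L_{j-1}+w,$$

where $L_{j-1}$ is the length of batch $j-1$. The right side exceeds the number of waiting cycles through $t$. Hence there are at most $\mathcal T$ waiting cycles, and every batch has $L\le2\mathcal T$.

Complete the batch in progress at time $N$ with fictitious error-free cycles, and carry out all outstanding updates. This changes the cost by at most $6\mathcal T$. The batches now contain at most $3n$ cycles. It suffices to bound the cost of one learner.

Let $n_B$ be the length of its phase with budget $B$, or zero if that budget is unused. Since $L\le B$ within a phase, we have $n_B\le2B^2/K$, and exploration costs at most $2B$.

Call a phase *bad* if it completes exploration and, for some $d$, the average of the $B/K$ true utilities behind $\hat\mu_d$ differs from $\mu_d$ by more than $\gamma$. Given that the phase starts, (3) bounds this probability by $2K/B^2$. The bad case thus contributes at most $4$ to the phase's conditional expected cost. In every learning batch of a good phase,

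$$-\gamma\le\hat\mu_d-(\mu_d-\epsilon)\le\gamma+2\epsilon\qquad\text{for all }d.\tag{6}$$

The mode of a cycle is decided before its action and utility are drawn. Given the full history at the start of a learning batch, its $L$ pairs $(d(t),u(t))$ are therefore IID. Put

$$\xi_d=\sum_{t\in\text{batch}}\frac{(u(t)-\epsilon)\mathbf 1_{\{d(t)=d\}}}{p_d}-L(\mu_d-\epsilon).$$

Write $\mathbb E'$ for expectation given that history. Since $y(t)\ge u(t)-\epsilon$ and $|u(t)-\epsilon|\le1$,

$$Y_d\ge L(\mu_d-\epsilon)+\xi_d,\qquad \mathbb E'\xi_d=0,\qquad \mathbb E'[20\xi_d^2/\rho_d]\le\beta_d.\tag{7}$$

The inequality $\rho_d\ge B/\sqrt{Kp_d}$ also gives

$$\langle p,\beta\rangle\le\frac{20LK}{B},\qquad \frac{\beta_d}{\rho_d}\le\frac{20LK}{B^2}\le\frac16.\tag{8}$$

**Step 2: The learner earns nearly $G_*$.** Let $\Phi(x)=\max_q\{\langle q,x\rangle-\psi(q)\}$, with the maximum over probability vectors. Write $\psi(q)=\sum_df(q_d)$. The maximizer $p$ at $G+m$ is interior because $f'(0^+)=-\infty$. Its optimality condition gives, for every $w\in\mathbb R^K$,

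$$\Phi(G+m+w)-\Phi(G+m)-\langle p,w\rangle\le\sum_d\sup_{q\ge0}\big\{(q-p_d)(w_d+f'(p_d))-f(q)+f(p_d)\big\}.$$

On $(0,2p_d]$ we have $f''\ge2^{-3/2}f''(p_d)\ge\rho_d/(3p_d)$. If $w_d\le\rho_d/3$, the concave expression in braces is therefore nonincreasing beyond $2p_d$. Its supremum is then at most $3p_dw_d^2/(2\rho_d)$.

Take $w_d=v_d-5v_d^2/\rho_d+\beta_d$. Clipping and (8) give $w_d\le\rho_d/3$ and

$$\frac{3w_d^2}{2\rho_d}\le\frac{3}{\rho_d}\Big(\frac{25}{16}v_d^2+\beta_d^2\Big)\le\frac{5v_d^2}{\rho_d}+\beta_d .$$

Moreover, $\Phi(G+m)\le\Phi(G)+\langle p,m\rangle$ and $\langle p,m+v\rangle\le\langle p,Y\rangle+z$. One update thus increases $\Phi(G)$ by at most

$$\langle p,m+v+2\beta\rangle\le\sum_{t\in\text{batch}}y(t)+z+\frac{40LK}{B}.$$

We have $\Phi(0)\le5B$ and $\Phi(G)\ge G_*$. Since $m_d-\rho_d/20\le2L$ and $y(t)\ge-1$, each batch has $z\le3L$. Rule (iii) then keeps $Z\le4B$. Summing over the learning batches of the phase, we obtain at its end

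$$G_*\le\sum_{t\in\text{learning batches}}y(t)+89B.\tag{9}$$

**Step 3: $G_*$ keeps up with the floor.** Consider a learning batch of a good phase, and omit the subscript $*$ from $v,\rho,\beta,\xi$. Let

$$x=m_*-L\lambda=h_*+L(\hat\mu_*-\lambda).$$

After $h_*$ is updated, this quantity becomes

$$x^+=\min\{x+rv/\rho,\ r/80+L(\hat\mu_*-\lambda)\}.$$

The second entry is nonnegative by (6) and $L\gamma\le r/80$. Hence $|x^+|\le|x+rv/\rho|$. Using $r\le\rho$, we get

$$\begin{aligned}
x+v-\frac{5v^2}{\rho}+\frac{10}{r}\big(x^2-(x^+)^2\big)
&\ge(x+v)\Big(1-\frac{20v}{\rho}\Big)+\frac{5v^2}{\rho}\\
&\ge\xi\Big(1-\frac{20v}{\rho}\Big)+\frac{5v^2}{\rho}\\
&\ge\xi-\frac{20\xi^2}{\rho}.
\end{aligned}\tag{10}$$

For the second inequality, note that $1-20v/\rho\ge0$, with equality if $v=\rho/20$. If $v<\rho/20$, then $v\ge Y_*-m_*$, so $x+v\ge\xi$ by (7). The third inequality follows from $(v-2\xi)^2\ge0$.

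By (10), the increment of $G_*$ is at least

$$L\lambda-\frac{10}r\big(x^2-(x^+)^2\big)+\Big(\xi-\frac{20\xi^2}\rho+\beta\Big).\tag{11}$$

The last bracket has nonnegative conditional mean by (7). Whether a batch is a learning batch of a good phase is determined at its start. The sum of these brackets therefore has nonnegative expectation.

The middle term of (11) telescopes over each maximal run of $k$ learning batches of equal length $L$. A run starts with $h=0$, so its initial value satisfies $|x_0|\le L(\gamma+2\epsilon)$. Each update moves $x$ by at most $r/20$. The run therefore loses

$$\frac{10}{r}(x_0^2-x_{\rm end}^2)\le\min\Big\{\frac{10x_0^2}{r},\ k|x_0|\Big\}.$$

If $2\epsilon\le\gamma$, this is at most $40L^2\gamma^2/r\le L\gamma/2$. Otherwise it is at most $\min\{160\epsilon^2L^2/r,\ 4\epsilon kL\}$. Different runs have different powers of two as their batch lengths. Their total loss is thus at most $B+V_B$, where

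$$V_B=\min\Big\{320\,\epsilon^2\ell\,\frac{\min\{B,2\mathcal T\}^2}{B},\ 4\epsilon n_B\Big\}.$$

Since $\sum_B\min\{B,2\mathcal T\}^2/B\le8\mathcal T$ and $\sum_Bn_B\le3n$, we have $\sum_BV_B\le C\epsilon\min\{n,\mathcal T\ell\}$. Combining Step 1, (9) and (11), the learner's expected cost is at most

$$C\,\mathbb E\sum_{B\text{ used}}B+C\epsilon\min\{n,\mathcal T\ell\}.\tag{12}$$

**Step 4: The budgets stay small.** Let $B_0$ be the smallest budget that admits $2\mathcal T$ and satisfies $B_0^2>3Kn$.

If $B\le K^2$, then $\ln B\le2\ell$, so $160\mathcal T\gamma\le r$ holds once $B\ge C(K\mathcal T^2)^{1/3}\ell$. If $B>K^2$, then $(\ell\gamma)^2\le(\ln B)^3/\sqrt B\le11$, so it holds once $B\ge C\mathcal T$. Together with $n\ge K$, this shows that

$$B_0\le C\big(\sqrt{Kn}+\mathcal T+(K\mathcal T^2)^{1/3}\ell\big).\tag{13}$$

The learner never skips over $B_0$. A phase with $B\ge B_0$ can have a successor only through rule (iii), and the next budget is then $2B$. Let $\pi_B$ be the probability that budget $B$ is used and its phase reaches $Z\ge B$. Then

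$$\mathbb E\sum_{B\text{ used}}B\le2B_0+2\sum_{B\ge B_0}B\pi_B.\tag{14}$$

In a good phase, (6) and (7) give $m_d-Y_d\le2\epsilon L+r/40-\xi_d$. Since $\rho_d\ge r$,

$$(m_d-Y_d-\rho_d/20)_+\le(2\epsilon L-r/80)_++(-\xi_d-\rho_d/80)_+ .$$

The last term is at most $20\xi_d^2/\rho_d$. The preceding term vanishes when $B\ge B_1:=320\epsilon\mathcal T\ell$. By (7) and (8),

$$\mathbb E'z\le\big(2\epsilon\mathbf 1_{\{B<B_1\}}+20K/B\big)L.$$

Apply Markov's inequality in the good case and add the probability of a bad phase. This yields

$$B\pi_B\le\frac{2K}{B}+\Big(2\epsilon\mathbf 1_{\{B<B_1\}}+\frac{20K}{B}\Big)\mathbb En_B.$$

Sum this over $B\ge B_0$. For $B<B_1$ we may instead use $B\pi_B\le B$. The better of the two bounds is

$$\sum_{B\ge B_0}B\pi_B\le1+\frac{60Kn}{B_0}+\min\{6\epsilon n,2B_1\}.$$

Finally, $Kn/B_0\le\sqrt{Kn}$. Substituting into (12)–(14), and adding both learners and the waiting cycles, proves the lemma. □

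### C. Proof of Theorem 1

The first bound in (a) follows from (2) and Lemmas 1 and 2. By the arithmetic–geometric mean inequality,

$$(K\mathcal T^2)^{1/3}\ell\le K\ell^3+\mathcal T.$$

Under either additional hypothesis in (a), the right side is at most $2\Gamma$.

Since $n\le K\mathcal T^2$, $K^{1/3}\ell\le CK$ and $\mathcal T$ is an integer, Lemma 2 also gives $R_{\rm bat}\le CK\mathcal T$. Part (b) now follows from (2) and the second claim of Lemma 1. □

### D. Proof of Theorem 2

In every construction all reports arrive by the end of cycle $N$, so $R_\varphi(N)$ is the expected total cost.

*Part (a).* It suffices to obtain each term of $\Gamma$ on some instance.

*The term $\sqrt{KN}$.* Take zero delays and errors $-\epsilon$. Then $R_\varphi(N)$ is the ordinary bandit regret. For $N\ge K\ge2$, every algorithm has regret at least $c\sqrt{KN}$ on some Bernoulli instance [20, proof of Theorem 5.1].

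For the other two terms, split the cycles into blocks of length $\mathcal T+1$, truncating the last block at $N$. Deliver each report at the end of its block.

*The term $\mathcal T$.* Give a uniformly random action utility $1$ and the others utility $0$, with all errors $-\epsilon$. Costs are nonnegative, and each cycle of the first block has expected cost at least $1/2$. Some instance therefore has $R_\varphi(N)\ge\mathcal T/2$.

*The product term.* We use a halving construction; see [5] for a related one with arm-dependent delays. Let $k=\lfloor\ell\rfloor$, and label $2^k$ actions by the binary strings of length $k$. Choose a label $J$ uniformly. Action $J$ has utility $1$, and every other action has utility $1-\epsilon$.

In block $b$, call an action *alive* if its label agrees with $J$ in the first $\min\{b,k\}$ bits. Unlabelled actions are never alive. Give error $0$ to the alive actions other than $J$, and error $-\epsilon$ to all remaining actions. Every alive action then reports $\lambda=1-\epsilon$, and every other action reports $\lambda-\epsilon$.

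For $b\le k$, the choices in block $b$ depend only on the algorithm's randomness and the first $b-1$ bits of $J$. Each choice is therefore alive with probability at most $1/2$. For some $J$,

$$R_\varphi(N)\ge\frac\epsilon2\min\{N,k(\mathcal T+1)\}\ge\frac\epsilon4\min\{N,\mathcal T\ell\}.$$

*Part (b).* The obstruction is the iterated-logarithm round complexity of finding a biased coin, identified in [23]. We give a direct argument for our setting.

Use $s$ blocks of length $\mathcal T$, with reports delivered at block ends. Under $P_0$ all utilities are Bernoulli$(1/2)$. Under $P_j$, action $j$ instead always has utility $1$. Let $N_j(b)$ count its plays in the first $b$ blocks. Set $a_0=0$ and $a_{b+1}=4s^32^{a_b}$, and define

$$F_{j,b}=\{N_j(b)\le a_b,\ N_j(b+1)>a_{b+1}\},\qquad 0\le b<s.$$

This event is determined by the algorithm's randomness and the reports of the first $b$ blocks. On it, the likelihood ratio of those reports under $P_j$ and $P_0$ is at most $2^{a_b}$. At most $N/a_{b+1}$ actions can be played more than $a_{b+1}$ times. Hence

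$$\frac1K\sum_jP_j(F_{j,b})\le\frac{2^{a_b}N}{Ka_{b+1}}=\frac1{4s}.$$

Summing over $b$ gives some $j$ with $P_j\{N_j(s)>a_s\}\le1/4$. Since $a_s$ does not depend on $K$, we have $N\ge3a_s$ for large $K$. Under $P_j$,

$$R_\varphi(N)\ge\tfrac38(N-a_s)\ge N/4=s\Gamma/8 .\qquad\square$$

### E. Implications

For a known utility range $[u^-,u^+]$ of width $W$ and errors $\epsilon\le W$, run Floor-Z on the reports $(y(t)-u^-)/W$. Between $N-\mathcal T$ and $N$ reports are received. The excess damage in the original units is therefore at most $W$ times the normalized excess damage plus $\mathcal T\max\{u^-,0\}$. In particular, for $N\ge K\ell^6$ and every attack in the class of [1],

$$D_{\text{Floor-Z}}(N)\le-N\mu_{\min}+N\epsilon+\mathcal T\max\{u^-,0\}+C\Big(W\sqrt{KN}+W\mathcal T+\epsilon\min\{N,\mathcal T\log_2K\}\Big).$$
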